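\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Whittle Indexability for Downlink Scheduling over Two-State Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the discounted downlink scheduling problem of Ouyang, Murugesan, Eryilmaz and Shroff. Each channel is a two-state Markov chain whose state is reported only when its user is scheduled, and the expected rate is a convex nondecreasing function of the scheduler's belief. We give a short, self-contained proof that this problem is Whittle indexable, for all transition probabilities and all discount factors below one. The proof replaces the subsidy by one value of the value function. After this change of variable, the only remaining unknown is a minimum of affine functions with nonnegative coefficients, and indexability follows from elementary monotonicity. No threshold structure or passive-time calculation is used.

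We also show by example that the threshold structure on which the original proof rests can fail. When the threshold exists, it is strictly increasing in the subsidy between the two channel rates, as originally claimed. The proof yields a formula for the index that is valid with or without a threshold.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

When a fading channel has memory, the feedback from one transmission helps to predict the next. A scheduler therefore gains both throughput and information by serving a user, and downlink scheduling becomes a restless bandit problem. Whittle's index policy \cite{Whittle} handles such problems one user at a time. It is defined when the problem is \emph{indexable}, meaning that a larger subsidy for idling never turns an idle state into an active one.

Ouyang, Murugesan, Eryilmaz and Shroff \cite{OMES} studied two-state channels whose lower state may support a positive rate. Channel estimation and rate adaptation then make the expected rate a convex, generally nonlinear, function of the belief. Their main result \cite[Proposition~3]{OMES} is that the optimal threshold increases strictly with the subsidy, so that the discounted problem is indexable. Their argument first asserts that a threshold policy is optimal. It then solves for the value function in each range of the threshold, differentiates with respect to the subsidy, and compares discounted passive times, referring to \cite{LiuZhao} for the last inequalities.\footnote{Our citations of \cite{OMES}, including the corrections, concern its arXiv version. We have not compared it with the later journal version.}

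In this paper we prove indexability without any of these steps. We obtain the following results for the discounted problem.
\vspace{3pt}

\noindent$\bullet$ For every convex nondecreasing reward, each belief has exactly one subsidy at which the two actions tie. Transmitting is strictly better below that subsidy and idling is strictly better above it (Theorem~\ref{thm:main}). This gives indexability in the full generality of \cite{OMES}. The whole proof is in Sections~\ref{sec:Structure} and~\ref{sec:MainProof}.

\noindent$\bullet$ For the rewards of \cite{OMES}, the largest idle belief increases strictly as the subsidy moves between the two channel rates (Corollary~\ref{cor:threshold}). This belief is the threshold whenever there is one. The claim that there always is one \cite[Proposition~2]{OMES} is false. Section~\ref{sec:Threshold} gives a counterexample, and a condition on the slopes of the reward that restores the claim.

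\noindent$\bullet$ In Section~\ref{sec:IndexPolicy} we compute the index. The formula is a finite expression, except at beliefs below the steady state of a positively correlated channel. There it involves an optimization over waiting times, which reduces to one term if the index is monotone in the belief.
\vspace{3pt}

The closest earlier proofs concern ON--OFF channels, where the reward is linear. Indexability in that case is due to Liu and Zhao \cite{LiuZhao}, whose method is the one followed in \cite{OMES}, and independently to Le Ny, Dahleh and Feron \cite{LeNy}. Ni\~no-Mora \cite[Section~12.2]{NinoMora} treats the ON--OFF model by computing reward and work metrics case by case and applying a general verification theorem, whose conclusion includes the optimality of threshold policies. For the related collapsing bandits, Mate et al.\ \cite{Mate} prove indexability assuming that threshold policies are optimal. By our counterexample, an argument that assumes or delivers a threshold cannot cover all the rewards of \cite{OMES}. Akbarzadeh and Mahajan \cite{AM} give sufficient conditions that involve no threshold, such as a discount factor below $1/2$ or a state-independent transition law under activation. Neither is assumed here.

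Our starting point, an optimization over the time of the next transmission, is not new. It appears for threshold policies in \cite{LiuZhao} and in general form in \cite[Proposition~1]{AM}. The reduction to waiting times $0$, $1$ and $\infty$ for negatively correlated channels also appears for threshold policies in \cite{LiuZhao,OMES}, and Liu and Jia \cite{LiuJia} compare the same three options in a non-indexable three-state example. The use of convexity and Jensen's inequality follows \cite{LiuZhao,OMES}. To our knowledge, the new steps are the change of variable in Lemma~\ref{lem:reduction} and the monotonicity argument built on it. The only result we use without proof is the Bellman equation.

\section{System Model and Problem Statement}
\label{sec:Model}

\subsection{Channel and Scheduling Model}

We use the model of \cite{OMES}. A base station serves one of $N$ users in each slot, and the users' channels are independent. Indexability is a property of each user separately, so we fix one user and omit the user index.

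The channel has a high state $h$, supporting rate $1$, and a low state $l$, supporting rate $\delta\in[0,1)$. The next state is $h$ with probability $p$ from $h$ and with probability $r$ from $l$, where $p,r\in[0,1]$. The belief $\pi$ is the conditional probability of $h$. A scheduled user reports its state at the end of the slot, so its next belief is $p$ with probability $\pi$ and $r$ otherwise. The next belief of an idle user is
\[
Q(\pi)=\pi p+(1-\pi)r .
\]

\subsection{Expected Immediate Reward}

An estimator and rate adapter pair $\theta$ achieves average rates $\gamma(h,\theta)\in[0,1]$ and $\gamma(l,\theta)\in[0,\delta]$ in the two states. Scheduling the user earns
\[
R(\pi)=\sup_\theta\,[\pi\gamma(h,\theta)+(1-\pi)\gamma(l,\theta)].
\]
As a supremum of affine functions with bounded slopes, $R$ is convex and continuous. Transmitting at rate $\delta$ or $1$ without estimation is allowed, so
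\begin{equation}
\max\{\delta,\pi\}\le R(\pi)\le\delta+(1-\delta)\pi. \label{eq:Rbounds}
\end{equation}
Thus $R(0)=\delta$ and $R(1)=1$. Being convex and minimal at $0$, $R$ is nondecreasing. Unless stated otherwise, we assume below only that $R:[0,1]\to\mathbb R$ is \emph{convex and nondecreasing}.

\subsection{Formal Problem Statement}

Fix a discount factor $\beta\in[0,1)$. In the $\omega$-subsidy problem, the user earns $R(\pi)$ in a slot in which it transmits and $\omega\in\mathbb R$ in a slot in which it idles. The optimal discounted reward is the unique bounded solution of the Bellman equation $V_\omega=\max\{V^1_\omega,V^0_\omega\}$, where
\begin{align*}
V^1_\omega(\pi)&=R(\pi)+\beta[\pi V_\omega(p)+(1-\pi)V_\omega(r)],\\
V^0_\omega(\pi)&=\omega+\beta V_\omega(Q(\pi)),
\end{align*}
and an action is optimal exactly when it attains the maximum \cite{Bert}. Define the advantage of transmitting and the idle set by
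\[
\Delta_\omega=V^1_\omega-V^0_\omega,\qquad D(\omega)=\{\pi:\Delta_\omega(\pi)\le0\}.
\]
Changing $\omega$ by $\epsilon$ changes the reward of any policy by at most $|\epsilon|/(1-\beta)$, so $\Delta_\omega(\pi)$ is continuous in $\omega$.

The user is \emph{Whittle indexable} if $D(\omega)$ grows monotonically from $\emptyset$ to $[0,1]$ as $\omega$ runs through $\mathbb R$. The scheduling problem is indexable if every user is.

\section{The Subsidy Problem -- Structural Properties}
\label{sec:Structure}

\subsection{Waiting Times}

We measure rewards relative to idling forever. Suppressing $\omega$, put $U=V_\omega-\omega/(1-\beta)$ and
\begin{equation}
A(\pi)=R(\pi)-\omega+\beta[\pi U(p)+(1-\pi)U(r)]. \label{eq:Adef}
\end{equation}
The function $A$ is convex, and the Bellman equation becomes
\begin{equation}
U(\pi)=\max\{A(\pi),\,\beta U(Q(\pi))\}, \label{eq:Bellman}
\end{equation}
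with $\Delta_\omega(\pi)=A(\pi)-\beta U(Q(\pi))$.

Write $\pi_t=Q^t(\pi)$ for the belief after $t$ idle slots. We allow $t=\infty$, with the convention that any term multiplied by $\beta^\infty$ is zero; also $\beta^0=1$. The advantage of transmitting now over waiting $t$ slots is
\[
F_t=A(\pi)-\beta^tA(\pi_t),\qquad 1\le t\le\infty .
\]
In particular $F_\infty=A(\pi)$. Every sequence that we maximize or minimize in this section converges to its term at $\infty$, so these extrema are attained.

\begin{lemma}
\label{lem:waiting}
For all $\omega$ and $\pi$, the following hold.

\noindent(a) $U(\pi)=\max_{0\le t\le\infty}\beta^tA(\pi_t)$ and $\Delta_\omega(\pi)=\min_{1\le t\le\infty}F_t$.

\noindent(b) $U$ is nonnegative and convex, and $\Delta_\omega(\pi)\ge R(\pi)-\omega$.

\noindent(c) If $p<r$, the maximum in (a) is attained at some $t\in\{0,1,\infty\}$, and $\Delta_\omega(\pi)$ has the same sign as $\min\{F_1,F_\infty\}$.
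\end{lemma}

Here and below, the sign takes the three values $-1$, $0$, $1$.
\vspace{3pt}

\noindent\textbf{Proof:} Iterating (\ref{eq:Bellman}), with $U$ bounded, gives (a). Hence $U$ is a maximum of convex functions, one of which is zero. Convexity gives $U(Q(\pi))\le\pi U(p)+(1-\pi)U(r)$, which completes (b).

If $p<r$, the slope of $Q$ is in $[-1,0)$, so every $\pi_t$ lies between $\pi$ and $\pi_1$. By the convexity of $A$,
\[
\beta^tA(\pi_t)\le\max\{\beta A(\pi),\,\beta A(\pi_1),\,0\}\qquad(t\ge1).
\]
This proves the first claim in (c). It also gives
\[
\min\{(1-\beta)F_\infty,F_1,F_\infty\}\le\Delta_\omega(\pi)\le\min\{F_1,F_\infty\},
\]
and the two bounds have the same sign. $\hfill\blacksquare$

\subsection{A Change of Variable}

Let $m=\max\{p,r\}$, $k=\min\{p,r\}$, $k_j=Q^j(k)$ and $d(\pi)=R(m)-R(\pi)$. Set $(\sigma,q)=(1,1-p)$ if $p\ge r$, and $(\sigma,q)=(-1,r)$ if $p<r$. For $u\ge0$ define
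\begin{align}
S_j(u)&=\frac{(1-\beta^j)u+\beta^jd(k_j)}{1-\sigma\beta^{j+1}(m-k_j)},\qquad 0\le j\le\infty, \label{eq:Sj}\\
S(u)&=\min_jS_j(u),\nonumber\\
\Omega(u)&=R(m)-(1-\beta)u-\beta qS(u).\nonumber
\end{align}
Since $k_j\in[k,m]$, each $S_j$ is affine, with nonnegative intercept and with slope in $[0,1/(1-\beta)]$. Also $S_0$ is constant and $S_\infty(u)=u$. Hence $S$ is continuous and bounded, $0\le S(u)\le u$, and
\begin{equation}
S(u)\text{ is nondecreasing},\quad \frac{S(u)}{u}\text{ is nonincreasing}. \label{eq:mono}
\end{equation}
In particular, $\Omega$ is a strictly decreasing bijection from $(0,\infty)$ onto $(-\infty,R(m))$. The next lemma lets us use $u$ in place of the subsidy.

\begin{lemma}
\label{lem:reduction}
(a) If $\omega\ge R(m)$, then $\Delta_\omega(\pi)=R(\pi)-\omega$.

\noindent(b) If $\omega<R(m)$, then $u=U(m)$ is positive, $\omega=\Omega(u)$, $U(k)=u-S(u)$, and
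\begin{equation}
A(\pi)=u-d(\pi)-\sigma\beta(m-\pi)S(u). \label{eq:A}
\end{equation}
Moreover, $S(u)=S_j(u)$ whenever $U(k)=\beta^jA(k_j)$.
\end{lemma}

\noindent\textbf{Proof:} Let $u=\max\{U(p),U(r)\}$. By convexity, $0\le U(Q(\pi))\le u$ for all $\pi$. So if $u>0$, then (\ref{eq:Bellman}) gives $U=A$ at every belief where $U=u$.

We first show that $U(m)=u$. Otherwise $U(k)=u>U(m)\ge0$, so $U(k)=A(k)$. Then (\ref{eq:Adef}) and $R(k)\le R(m)$ give the contradiction
\[
0<U(k)-U(m)\le A(k)-A(m)\le\beta[U(k)-U(m)].
\]

If $u>0$, then $u=A(m)\le R(m)-\omega+\beta u$, which forces $\omega<R(m)$. Thus $\omega\ge R(m)$ implies $u=0$, and (a) follows.

Now let $\omega<R(m)$. Then $u\ge A(m)\ge R(m)-\omega>0$, so $u=A(m)$. Put $s=u-U(k)$, so that $U(p)-U(r)=\sigma s$. Evaluating (\ref{eq:Adef}) at $m$ and at $\pi$ yields
\begin{align*}
\omega&=R(m)-(1-\beta)u-\beta qs,\\
A(\pi)&=u-d(\pi)-\sigma\beta(m-\pi)s .
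\end{align*}
The second identity gives
\[
U(k)-\beta^jA(k_j)=[1-\sigma\beta^{j+1}(m-k_j)]\,[S_j(u)-s].
\]
The first factor on the right is positive. By Lemma~\ref{lem:waiting}(a), the left side is nonnegative for all $j$ and zero for some $j$. Hence $s=S(u)$, and all the claims in (b) follow. $\hfill\blacksquare$

\section{Whittle's Indexability Analysis}
\label{sec:Indexability}

\subsection{Indexability of Downlink Scheduling}
\label{sec:MainProof}

\begin{theorem}
\label{thm:main}
Let $p,r\in[0,1]$ and $\beta\in[0,1)$, and let $R$ be convex and nondecreasing. For each $\pi\in[0,1]$ there is a number $W(\pi)\in[R(0),R(1)]$ such that
\begin{equation}
\sgn\Delta_\omega(\pi)=\sgn\big(W(\pi)-\omega\big)\quad\text{for all }\omega\in\mathbb R. \label{eq:sign}
\end{equation}
Hence $D(\omega)=\{\pi:W(\pi)\le\omega\}$, and the problem is Whittle indexable with index $W$.
\end{theorem}

\noindent\textbf{Proof:} Fix $\pi$. By Lemmas~\ref{lem:waiting}(b) and~\ref{lem:reduction}(a), $\Delta_\omega(\pi)$ is positive for $\omega<R(\pi)$ and equals $R(\pi)-\omega$ for $\omega\ge R(m)$. If $R(\pi)\ge R(m)$, this is (\ref{eq:sign}) with $W(\pi)=R(\pi)$.

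Assume then that $d(\pi)>0$, so that $\pi<m$. Now $\Delta_\omega(\pi)$ is negative for $\omega\ge R(m)$, and by continuity it vanishes at some $W(\pi)\in[R(\pi),R(m))$. For $\omega<R(m)$ write $\omega=\Omega(u)$. It suffices to find a \emph{strictly increasing function $G(u)$, $u>0$, with the same sign as $\Delta_{\Omega(u)}(\pi)$}.

By (\ref{eq:A}),
\begin{equation}
F_t=(1-\beta^t)u-c_t-\sigma g_tS(u), \label{eq:F}
\end{equation}
where
\begin{equation}
\begin{aligned}
c_t&=d(\pi)-\beta^td(\pi_t),\\
g_t&=\beta[(m-\pi)-\beta^t(m-\pi_t)]
\end{aligned}
\label{eq:cg}
\end{equation}
do not depend on $u$. Call $t\ge1$ \emph{upward} if $t=\infty$ or $\pi_t\ge\pi$. Since $d$ is nonincreasing, $c_t>0$ and $g_t\ge0$ for every upward $t$.
\vspace{4pt}

\noindent Case 1: $p\ge r$ (positive correlation). For upward $t$,
\[
\frac{F_t}{u}=1-\beta^t-\frac{c_t}{u}-g_t\frac{S(u)}{u}
\]
is strictly increasing in $u$, by (\ref{eq:mono}). Since $Q$ is nondecreasing, the sequence $(\pi_t)$ is monotone.

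$\bullet$ If $\pi_1>\pi$, every $t$ is upward. Take $G=\min_tF_t/u$, which is strictly increasing because the minimum is attained.

$\bullet$ If $\pi_1\le\pi$, then $A(\pi_t)\le A(\pi)$ for all finite $t$, because $A$ is nondecreasing by (\ref{eq:A}). Hence $F_t\ge(1-\beta^t)F_\infty$, so $\min_tF_t$ has the sign of $F_\infty$. Take $G=F_\infty/u$.
\vspace{4pt}

\noindent Case 2: $p<r$ (negative correlation). Take $G=\min\{F_1,F_\infty\}$, which has the right sign by Lemma~\ref{lem:waiting}(c). Since $\sigma=-1$, (\ref{eq:mono}) and (\ref{eq:F}) show that $F_t$ itself is strictly increasing for upward $t$. This settles the case $\pi_1\ge\pi$.

Suppose $\pi_1<\pi$. Let $u_0\ge0$ be the largest solution of $S(u)=u$. By (\ref{eq:mono}), $S(u)=u$ exactly when $u\le u_0$. We check that $G$ is strictly increasing on each side of $u_0$.

$\bullet$ For $u\le u_0$ we have $U(p)=u-S(u)=0$. By Lemma~\ref{lem:waiting}(a), the convex function $\beta A$ is nonpositive at $p$ and at $Q(p)$. Since $\pi>\pi_1\ge p$ and $Q$ is decreasing, $\pi_1$ lies between these two points. Thus $F_1\ge F_\infty$, and $G=F_\infty$ is strictly increasing.

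$\bullet$ For $u\ge u_0$, Lemmas~\ref{lem:waiting}(c) and~\ref{lem:reduction}(b), with continuity at $u_0$, give $S=\min\{S_0,S_1\}$. By (\ref{eq:Sj}), both $S_0$ and $S_1$ have slope in $[0,1-\beta]$. Since $|g_1|<1$, the function $F_1=(1-\beta)u-c_1+g_1S(u)$ is strictly increasing, and so is $G$. $\hfill\blacksquare$

\subsection{Thresholdability of the $\omega$-Subsidy Policy}
\label{sec:Threshold}

The proof of indexability is complete, and we turn to the threshold statements of \cite{OMES}. Directly from the definitions,
\[
\Delta_\omega(0)=R(0)-\omega,\qquad \Delta_\omega(1)=R(1)-\omega .
\]
If $R$ is continuous, then so is $\Delta_\omega$, because the maximum in Lemma~\ref{lem:waiting}(a) is a uniform limit of finite maxima. For $\omega\ge R(0)$ we may then define $\pi^*(\omega)=\max D(\omega)$. With ties resolved by idling, the optimal policy is a threshold policy exactly when $D(\omega)=[0,\pi^*(\omega)]$, and its threshold is then $\pi^*(\omega)$.

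\begin{corollary}
\label{cor:threshold}
If $R$ is also continuous, then $\pi^*(\omega)$ is strictly increasing on $[R(0),R(1)]$. For the downlink rewards of Section~\ref{sec:Model}, this interval is $[\delta,1]$.
\end{corollary}

\noindent\textbf{Proof:} Let $R(0)\le\omega<\omega'\le R(1)$. Then $\pi^*(\omega)<1$, since $\Delta_\omega(1)>0$. By (\ref{eq:sign}), $\Delta_{\omega'}$ is negative at $\pi^*(\omega)$, and hence also slightly to its right. $\hfill\blacksquare$
\vspace{4pt}

In \cite[Proposition~2]{OMES}, the threshold form is inferred from the facts that $V^0_\omega$ and $V^1_\omega$ are convex and are ordered oppositely at $0$ and $1$. That inference is valid when $V^1_\omega$ is affine, as in \cite{LiuZhao}. Two convex functions can, however, cross several times, and this happens here.

\begin{proposition}
\label{prop:counter}
Let $\beta\in(0,1)$, $p=\frac34$, $r=\frac14$, $\delta=\frac38$, and let $R(\pi)=\max\{\delta,\pi\}$, the reward of rate adaptation without estimation. Then
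\[
W(0)<W(\tfrac38)<W(\tfrac14).
\]
For $W(\frac38)<\omega<W(\frac14)$, the unique optimal actions at the beliefs $0,\frac14,\frac38$ are therefore idle, transmit, idle, and no threshold policy is optimal.
\end{proposition}

\noindent\textbf{Proof:} Let $\widehat V$ be the reward of always transmitting, so that
\[
\widehat V(\pi)=R(\pi)+\beta[\pi\widehat V(p)+(1-\pi)\widehat V(r)].
\]
Since $\widehat V-R$ is affine, for $\pi\in[\frac14,\frac34]$ we get
\begin{align*}
&\widehat V(\pi)-\beta\widehat V(Q(\pi))\\
&\quad=R(\pi)+\beta[\pi R(p)+(1-\pi)R(r)-R(Q(\pi))]\\
&\quad=\max\{\tfrac38,\pi\}+\tfrac{\beta}{8}(1-\pi).
\end{align*}
The last expression has minimum $\omega_0=\frac38+\frac{5\beta}{64}$, attained at $\pi=\frac38$. Hence $\widehat V$ solves the Bellman equation with subsidy $\omega_0$ on $[\frac14,\frac34]$. Beliefs never leave this interval, so $V_{\omega_0}=\widehat V$ there. It follows that $\Delta_{\omega_0}(\frac38)=0$ and $\Delta_{\omega_0}(\frac14)=\frac{\beta}{64}>0$. By (\ref{eq:sign}), $W(\frac38)=\omega_0<W(\frac14)$. Finally, $W(0)=R(0)=\frac38<\omega_0$. $\hfill\blacksquare$
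\vspace{4pt}

\noindent\textbf{Remark:} The beliefs $\frac14=r$ and $\frac38=Q(r)$ occur one and two slots after a report of the low state. The three strict preferences survive any sufficiently small uniform perturbation of $R$. Mixing $R$ with a small weight of the upper bound in (\ref{eq:Rbounds}) thus gives a counterexample with a strictly increasing reward.
\vspace{4pt}

The threshold form does hold when the slope of $R$ varies moderately. The following condition covers the ON--OFF reward $R(\pi)=\pi$ for all $p$, $r$ and $\beta$.

\begin{proposition}
\label{prop:slopes}
Suppose that all difference quotients of $R$ lie in $[\ell_-,\ell_+]$, where $\ell_->\beta|p-r|\ell_+$. Then $W$ is strictly increasing, so a threshold policy is optimal for every subsidy.
\end{proposition}

\noindent\textbf{Proof:} See Appendix~\ref{app:slopes}. $\hfill\blacksquare$

\section{Whittle's Index Policy}
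\label{sec:IndexPolicy}

The index policy serves a user whose current belief has the largest index. To compute the index, we locate the zero of the function $G$ from the proof of Theorem~\ref{thm:main}.

Write (\ref{eq:Sj}) as $S_j(u)=a_ju+b_j$. With $c_t$ and $g_t$ as in (\ref{eq:cg}), put
\begin{equation}
z_{t,j}=\frac{c_t+\sigma g_tb_j}{1-\beta^t-\sigma g_ta_j} \label{eq:z}
\end{equation}
if the denominator is positive, and $z_{t,j}=\infty$ otherwise.

\begin{proposition}
\label{prop:index}
Under the assumptions of Theorem~\ref{thm:main}, $W(\pi)=R(\pi)$ if $R(\pi)\ge R(m)$. Otherwise $W(\pi)=\Omega(u^*)$, with $u^*$ as follows.
\vspace{3pt}

\noindent Case 1: $p\ge r$. Then
\[
u^*=\begin{cases}
z_{\infty,\infty}&\text{if }Q(\pi)\le\pi,\\[2pt]
\displaystyle\sup_{1\le t\le\infty}\ \inf_{0\le j\le\infty}z_{t,j}&\text{if }Q(\pi)>\pi.
\end{cases}
\]
In the first line, $S(u^*)=u^*$. In the second line, if $W$ is nondecreasing, then $u^*=z_{1,L}$ and $S(u^*)=S_L(u^*)$, where $L=\min\{j\ge0:Q^j(r)>\pi\}$.
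\vspace{3pt}

\noindent Case 2: $p<r$. Put $y_t=\max\{z_{t,0},z_{t,1},z_{t,\infty}\}$ and $y'=\min\{z_{1,0},z_{1,1}\}$. Then
\[
u^*=\begin{cases}
\max\{y_\infty,y_1\}&\text{if }g_1\ge0,\\
y_\infty&\text{if }g_1<0,\ S(y_\infty)=y_\infty,\\
\max\{y_\infty,y'\}&\text{if }g_1<0,\ S(y_\infty)<y_\infty.
\end{cases}
\]
\end{proposition}

\noindent\textbf{Proof:} See Appendix~\ref{app:index}. $\hfill\blacksquare$
\vspace{4pt}

\noindent\textbf{Remark:} For $p\ge r$ and $Q(\pi)\le\pi<p$, the proposition gives
\[
W(\pi)=\frac{\beta\pi R(p)+(1-\beta p)R(\pi)}{1-\beta p+\beta\pi},
\]
in agreement with \cite[Proposition~4]{OMES}. Below the steady state, the formula stated there amounts to $V^1_\omega(\pi)=\omega+\beta V^1_\omega(Q(\pi))$ at $\omega=W(\pi)$. For $\beta>0$ this holds exactly when $W(Q(\pi))\ge W(\pi)$. It is therefore valid under the condition of Proposition~\ref{prop:slopes}, and it fails at $\pi=\frac14$ in Proposition~\ref{prop:counter}.

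\section{Conclusion}

We have shown that discounted downlink scheduling over two-state Markov channels is Whittle indexable for every convex nondecreasing reward. Once the subsidy is replaced by $u=U(\max\{p,r\})$, the gap between the values of the two post-feedback beliefs is an explicit function $S(u)$. Positive correlation is handled by the monotonicity of $S(u)/u$, and negative correlation by the monotonicity of $S(u)$ together with one slope bound. The optimal action is thus monotone in the subsidy, although it need not be monotone in the belief.

\appendices

\section{Proof of Proposition~\ref{prop:slopes}}
\label{app:slopes}

It suffices to show that, for each $\omega$, $\Delta_\omega(\pi)$ has the sign of a strictly increasing function of $\pi$. Indeed, taking $\omega=W(\pi)$ then gives $\Delta_\omega(\pi')>0$, and so $W(\pi')>W(\pi)$, for all $\pi'>\pi$.

For $\omega\ge R(m)$, the claim follows from Lemma~\ref{lem:reduction}(a) and $\ell_->0$. Otherwise put $s=S(u)\ge0$. By (\ref{eq:A}), the difference quotients of $A$ lie in $[\ell_-+\sigma\beta s,\ \ell_++\sigma\beta s]$.

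$\bullet$ If $p\ge r$, the difference quotients in $\pi$ of every $F_t$ are at least
\[
\ell_-+\beta s-\beta(p-r)(\ell_++\beta s)>0 .
\]
Hence $\Delta_\omega=\min_tF_t$ is strictly increasing in $\pi$.

$\bullet$ If $p<r$, then $s\le S_0(u)\le d(p)\le(r-p)\ell_+$. Thus $\ell_--\beta s>0$, and $A$ is strictly increasing. Since $Q$ is decreasing, both $F_1$ and $F_\infty$ are strictly increasing in $\pi$, and Lemma~\ref{lem:waiting}(c) applies. $\hfill\blacksquare$

\section{Proof of Proposition~\ref{prop:index}}
\label{app:index}

The case $R(\pi)\ge R(m)$ was settled in the proof of Theorem~\ref{thm:main}. Otherwise $W(\pi)=\Omega(u^*)$, where $u^*$ is the zero of $G$, and $G(u)\ge0$ exactly when $u\ge u^*$. Let $F_{t,j}(u)$ be the right side of (\ref{eq:F}) with $S_j$ in place of $S$. It is affine in $u$. Its slope is the denominator of (\ref{eq:z}), and its intercept is minus the numerator.
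\vspace{4pt}

\noindent Case 1: $p\ge r$.

$\bullet$ Let $Q(\pi)\le\pi$. At $u^*$ we have $A(\pi)=0$. For finite $j$,
\[
k_j=Q^{j+1}(0)\le Q^{j+1}(\pi)\le\pi,
\]
so $A(k_j)\le0$ because $A$ is nondecreasing. Hence $U(k)=0$, that is, $S(u^*)=u^*$. Then $F_{\infty,\infty}(u^*)=0$, which gives $u^*=z_{\infty,\infty}$.

$\bullet$ Let $Q(\pi)>\pi$. Every $t$ is upward, so $F_t=\max_jF_{t,j}$ and all numerators in (\ref{eq:z}) are positive. For $u>0$, therefore, $F_{t,j}(u)\ge0$ exactly when $u\ge z_{t,j}$. Thus $u\ge u^*$ exactly when for each $t$ there is a $j$ with $u\ge z_{t,j}$. This proves the sup--inf formula.

If moreover $W$ is nondecreasing, then at $\omega=W(\pi)$ it is optimal to idle on $[0,\pi]$ and to transmit on $(\pi,1]$. Hence $U(\pi_1)=A(\pi_1)$ and $U(k)=\beta^LA(k_L)$. Lemma~\ref{lem:reduction}(b) gives $S(u^*)=S_L(u^*)$, so $0=\Delta_\omega(\pi)=F_{1,L}(u^*)$ and $u^*=z_{1,L}$.
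\vspace{4pt}

\noindent Case 2: $p<r$. Here $S=\min\{S_0,S_1,S_\infty\}$. Whenever $g_t\ge0$, we have $F_t=\min\{F_{t,0},F_{t,1},F_{t,\infty}\}$, and all three slopes are positive. Then $F_t\ge0$ exactly when $u\ge y_t$. This always applies to $t=\infty$, with $y_\infty>0$. If $g_1\ge0$ it also applies to $t=1$, which gives the first line.

If $g_1<0$, then $\pi_1<\pi$, and we use the point $u_0$ from the proof of Theorem~\ref{thm:main}. Since $G=F_\infty$ on $(0,u_0]$, we get $u^*=y_\infty$ when $y_\infty\le u_0$. This is the second line. Otherwise $u^*\ge y_\infty>u_0$. For $u>u_0$ we have $F_1=\max\{F_{1,0},F_{1,1}\}$ with both slopes positive, so $F_1\ge0$ exactly when $u\ge y'$. This is the third line. $\hfill\blacksquare$

\end{document}
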